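# Silent Depth and Silent Breadth: Conditional Dichotomies for Wrapper Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

A wrapper extracts data from a page by skipping from one delimiter to the next. Kushmerick, Weld and Doorenbos showed how to learn wrappers with one kind of state graph, using imperfect recognizers to label pages, provided that one recognizer is perfect. We classify all families of state graphs. We assume that labels name the states in which data are marked, that the learner has a pool of candidate delimiters containing the true ones, and that it may output any efficient extraction procedure.

If recognizers err at known constant rates, a family is PAC learnable in polynomial time when its *silent depth* is bounded. If the rates may vary within known bounds, it is learnable when its *silent breadth* is bounded. Recognizers need only beat chance by an inverse-polynomial margin, and their errors within a page may be arbitrarily correlated. Both conditions are necessary, unless $k$-juntas can be learned in polynomial time with an exponent independent of $k$.

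## 1 Introduction

Programs that read machine-generated pages need wrappers, and writing a wrapper for every source is expensive. [Kushmerick *et al.*, 1997] proposed learning them. That paper introduced HLRT, a class of wrappers for tabular pages, and a method for labeling the training pages with heuristic *recognizers*.

It left two questions. The first is how expressive a learnable wrapper class can be. HLRT lies low in a hierarchy that ends with arbitrary finite automata, and the later algorithms of [Kushmerick, 2000] take exponential time already for nested lists. The second is how poor the recognizers can be. The original method needs a perfect one, and it searches through exponentially many ways of resolving the others' mistakes.

We answer both questions in a single model. A wrapper class is a state graph, or *topology*. A label records the wrapper's visits to certain states, and the remaining states are *silent*. The learner knows the topology and a pool of candidate delimiters. The recognizers err at random. Two numbers then govern learnability: how many distinct silent edges the wrapper can follow in one passage between recorded states (the *depth*), and how many it can reach from one recorded state (the *breadth*).

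There are three results. *First*, bounded depth suffices for polynomial-time learning when the error rates are known constants. Assuming that juntas are hard to learn, it is necessary even with correct labels. *Second*, when the error rates are only bounded, bounded breadth suffices, and under the same assumption it is necessary. *Third*, HLRT wrappers extended with nested, optional or reordered attributes can be learned in polynomial time from recognizers that are all unreliable. This last result needs no pool and outputs a wrapper of the same kind, provided that each delimiter appears on an inverse-polynomial fraction of pages.

Sec. 2 defines wrappers and Sec. 3 states the theorems. Secs. 4 and 5 give the algorithms, and Sec. 6 gives the lower bounds. Sec. 7 discusses earlier work.

## 2 Wrappers

Consider a timetable in which each course has several sections and each section has several rooms. After reading a room, a wrapper must see which comes first: the text that opens another room, another section or another course. It is thus a graph whose edges carry competing delimiters.

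Formally, a page $P$ is a string with positions $0,\dots,|P|$, and $P[i,j)$ is the text between positions $i$ and $j$. A *delimiter* is a pair $(a,a')$ of strings with $a$ nonempty. It *occurs at* $p$ if its text $aa'$ starts there. The wrapper consumes $a$ and only looks at $a'$. The delimiter is *plain* if $a'$ is empty.

A *topology* $G$ is a finite directed multigraph, with loops allowed, together with an order on its edges, a start state $s$, and a set of *visible* states containing $s$. The other states are *silent*. Its size $m$ is the number of states plus edges.

A *wrapper* $w$ assigns a delimiter to each edge. It starts in configuration $(s,0)$. In configuration $(q,c)$ it finds the lexicographically least pair $(p,e)$ such that $p\ge c$, the edge $e$ leaves $q$, and $w(e)=(a,a')$ occurs at $p$. It then goes to the head of $e$ with cursor $c'=p+|a|$. We call $(p,e,c')$ a *move* that starts at $p$ and ends at $c'$. If there is no such pair, the wrapper halts.

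The configurations visited in visible states are the *marks*, and their set is the label $w(P)$. The cursor always advances, so each position has at most one mark.

Deleting the edges out of states from which no nonempty walk reaches a visible state changes no label. Neither does then deleting the unreachable states. We assume throughout that both have been done.

**Depth and breadth.** An edge is *silent* if its head is silent. A *silent walk* starts at a visible state and uses only silent edges.

- The *depth* $d$ of $G$ is the largest number of distinct edges in one silent walk.
- For visible $u$, let $S_u$ be the set of all edges on silent walks from $u$. The *breadth* $b$ of $G$ is $\max_u|S_u|$.

Clearly $d\le b$.

**Example.** A *branching HLRT wrapper* has silent states $q,\bot$ and visible states $s,B_1,E_1,\dots,B_K,E_K$. The states $B_k$ and $E_k$ mark the beginning and end of attribute $k$. The edge $s\to q$ carries the head string $h$, and $B_k\to E_k$ carries $r_k$. Each of $q,E_1,\dots,E_K$ may have an edge to any $B_j$, carrying $\ell_j$, and an edge to $\bot$, carrying the tail string $t$.

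HLRT is the case in which the attributes form one cycle. Other choices of edges give nested, optional and reordered attributes.

HLRT does not consume $r_k$. To express this, insert a blank before each symbol of the page and between the symbols of each string, and let $r_k$ consume just the blank before it.

The table shows what our theorems say about four families. The negative entries assume that juntas are hard.

| Family of topologies | Depth | Breadth | Learnable with constant error rates | Learnable with bounded error rates |
|---|---|---|---|---|
| Branching HLRT | $\le2$ | $\le2$ | yes | yes |
| HLRT with $j$ alternative head strings | $2$ | $j+1$ | yes | no |
| HLRT with $j$ successive head strings | $j+1$ | $j+1$ | no | no |
| HLRT with $j$ loops at $q$ | $j+2$ | $j+2$ | no | no |

## 3 The induction problem

**Instances** are pages of length at most $n$, drawn from an arbitrary unknown distribution.

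**The target** is a wrapper $w$ with a known topology $G$. Its delimiters belong to a given *pool* $\Delta$ of total length $\|\Delta\|$. BuildHLRT, the original algorithm, likewise takes its candidates from the substrings of its examples. If each delimiter occurs in a random page with probability at least $\rho$, then $\lceil\rho^{-1}\ln(m/\delta)\rceil$ unlabeled pages contain them all with probability at least $1-\delta$. The delimiters occurring in those pages form a pool of polynomial size.

**Recognizers** supply a bit $Y(v,p)$ for each visible $v$ and each position $p\ge1$. The examples $(P,Y)$ are independent and identically distributed. Let $Z(v,p)$ indicate whether $(v,p)\in w(P)$. The learner knows numbers $\alpha_v,\beta_v$ with $\alpha_v-\beta_v\ge\gamma>0$. The recognizers are *biased* if

$$
\Pr[Y(v,p)=1\mid P]\ \begin{cases}\ge\alpha_v&\text{when }Z(v,p)=1,\\ \le\beta_v&\text{when }Z(v,p)=0.\end{cases}
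$$

They are *steady* if both relations are equalities. Nothing is assumed about correlations among the bits of one page. In the original terminology, $\beta_v=0$ describes an incomplete recognizer, $\alpha_v=1$ an unsound one, and both together a perfect one. The general case is an unreliable one.

**Hypotheses** are arbitrary procedures $H$ from pages to labels. With probability at least $1-\delta$, the learner must achieve $\Pr[H(P)\ne w(P)]\le\epsilon$. A family of topologies is *polynomially learnable* if one algorithm does this for all its members in time polynomial in $m,\|\Delta\|,n,1/\epsilon,1/\delta,1/\gamma$. Time bounds also apply to evaluating $H$.

The lower bounds use a well-known unproved conjecture. A *$k$-junta* is a Boolean function of $N$ bits that depends on at most $k$ of them.

**Junta hypothesis.** *There is no constant $c$ such that, for every $k$, some algorithm identifies $k$-juntas from uniform random examples with probability $2/3$ in time $O(N^c)$.*

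The best known exponents are linear in $k$ [Mossel *et al.*, 2004; Valiant, 2015].

**Theorem 1 (depth).**

*(a) Every topology of depth $d$ can be learned from a pool and steady recognizers in time $(m\|\Delta\|)^{O(d+1)}\,\mathrm{poly}(n,1/\epsilon,1/\gamma,\log(1/\delta))$.*

*(b) Under the junta hypothesis, no family of unbounded depth is polynomially learnable, even from perfect recognizers.*

**Theorem 2 (breadth).**

*(a) Every topology of breadth $b$ can be learned from a pool and biased recognizers in time $\|\Delta\|^{O(b+1)}\,\mathrm{poly}(m,n,1/\epsilon,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$, the hypothesis gives a wrong label to no page, and it abstains with probability at most $\epsilon$.*

*(b) Under the junta hypothesis, no family of unbounded breadth is polynomially learnable from biased recognizers. For any fixed $0<\eta<1/2$, this holds even if all recognizers but one are perfect, and that one makes only one-sided errors, each with probability at most $\eta$.*

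Both lower bounds hold for binary pages and plain delimiters. A biased recognizer is everywhere at least as accurate as a steady one with the same parameters. The theorems show that this extra accuracy can make learning harder.

**Corollary 3.** *Suppose that each delimiter of a branching HLRT wrapper with known topology occurs in a random page with probability at least $\rho$. Then the wrapper can be learned from biased recognizers, without a pool, in time $\mathrm{poly}(K,n,1/\rho,1/\epsilon,1/\gamma,\log(1/\delta))$. The output is a branching HLRT wrapper with the same topology.*

The corollary is proved in Appendix A.

## 4 Building wrappers of bounded depth

We prove Theorem 1(a). Many edges may compete at a state, so we cannot enumerate its possible behaviors. Instead we let small pieces of wrappers compete, and discard those that win and are wrong.

**Fragments.** A *fragment* consists of a visible state $u$, a set of at most $d+1$ edges, and a pool delimiter for each of those edges. It is *true* if its delimiters agree with $w$. The number $F$ of fragments is at most $m(m|\Delta|+1)^{d+1}$.

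Run a fragment from $(u,c)$, using only its own edges, until it enters a visible state or halts. Its *prediction* is the configuration entered, or "stop". Its *trace* is its sequence of moves, followed by $\infty$ if it halted. Order moves and traces lexicographically, with $\infty$ above every move. The trace determines the prediction. Define the trace and prediction of $w$ in the same way.

Let $A$ be a set of fragments containing all the true ones. The *leader* at $(u,c)$ is the fragment of $A$ at $u$ with the least trace, with ties broken in a fixed order.

**Lemma 4.** *If the leader at $(u,c)$ is true, its prediction is that of $w$.*

*Proof.* While a true fragment agrees with $w$, the two are in the same configuration, and $w$ minimizes over a superset of the fragment's options. So no true fragment has a smaller trace than $w$.

The trace of $w$ uses at most $d$ distinct silent edges and at most one other edge. Restricting $w$ to those edges gives a true fragment with the same trace. That fragment is in $A$, so a true leader has exactly this trace. ∎

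The hypothesis $H_A$ starts at $(s,0)$ and follows the leaders' predictions until one says "stop".

**Assigning blame.** A true fragment may predict a false mark if it is started from a false mark. Since errors may be correlated, we also cannot in general estimate the probability that one mark is right and the next is wrong. We need a measure of blame that is linear in the bits $Z$.

Let $H_A$ produce marks $\mu_0=(s,0),\dots,\mu_J$ with leaders $f_0,\dots,f_J$, where $J\le n$. Put $z_j=Z(\mu_j)$, so $z_0=1$. Let $o_j$ count the true marks at positions strictly between those of $\mu_j$ and $\mu_{j+1}$, or after $\mu_J$ if $j=J$. For $j>J$, put $z_j=z_J$ and $o_j=0$, and leave $f_j$ undefined.

For each fragment $f$ and $0\le j\le n$, define two *charges*:

$$
C_{f,j}=\mathbf 1[f_j=f]\,(z_j-z_{j+1}),\qquad
C'_{f,j}=\mathbf 1[f_j=f]\,\bigl(o_j-n(1-z_j)\bigr).
$$

**Lemma 5.** *The charges of a true fragment are never positive. If every charge has expectation at most $\tau=\epsilon/((n+1)^3F)$, then $H_A$ has error at most $\epsilon$.*

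*Proof.* Let $f_j$ be true. If $z_j=1$, Lemma 4 gives $z_{j+1}=1$ and $o_j=0$, so both charges vanish. If $z_j=0$, both are nonpositive, because $o_j\le n$.

For the second claim, the first charges telescope:

$$
\mathbb E[1-z_j]=\sum_{i<j}\sum_f\mathbb E\,C_{f,i}\le nF\tau .
$$

The second charges then give

$$
\mathbb E\,o_j\le F\tau+n\,\mathbb E[1-z_j]\le(1+n^2)F\tau .
$$

If every $z_j$ is $1$ and every $o_j$ is $0$, then $H_A(P)=w(P)$. So the error is at most $(n+1)(1+n+n^2)F\tau\le\epsilon$. ∎

```
Prune(topology G, pool Δ)
  A ← all fragments
  repeat
    on fresh pages, estimate each expected charge to within τ/3
    delete every fragment that has an estimate above τ/2
  until nothing is deleted
  return H_A
```
Figure 1: *Learning from steady recognizers.*

*Proof of Theorem 1(a).* Run Prune (Fig. 1). Each charge is an affine function of the bits $Z(v,p)$, with coefficients computable from $P$ and $A$. Substitute $(Y(v,p)-\beta_v)/(\alpha_v-\beta_v)$ for $Z(v,p)$. By linearity, the result is an unbiased estimate of the charge, whatever the correlations. Its magnitude is $O(mn/\gamma)$.

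There are at most $F$ rounds. By Hoeffding's inequality, $O\bigl((mn/(\gamma\tau))^2\log(2Fn/\delta)\bigr)$ pages per round make all estimates accurate with probability at least $1-\delta$.

In that event, Lemma 5 shows inductively that no true fragment is deleted. In the last round every expected charge is at most $\tau/2+\tau/3<\tau$, so Lemma 5 bounds the error. ∎

## 5 Composing oracles from biased recognizers

We prove Theorem 2(a). Unbiased estimates are no longer available, but a majority vote still works if all the votes concern questions with the same answer. We build a labeling oracle that sorts its questions into polynomially many such groups. It abstains at its first doubt, so an earlier mistake never corrupts a vote.

**Local questions.** A *question* $(u,c,v,p)$ about a page, with $u,v$ visible and $c<p$, asks for $Z(v,p)$. It is *valid* if $(u,c)$ is the last true mark before position $p$.

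A *guess* at $u$ assigns pool delimiters to $S_u$. There are at most $|\Delta|^b$ guesses at $u$, and one of them is true. A guess says nothing about the edges into visible states, of which there may be many. The next lemma replaces those edges with a table. Let $\lambda$ be the greatest length of a text in the pool.

**Lemma 6.** *For each guess $g$ at $u$, there is a polynomial-time map from pages and questions $(u,c,v,p)$ to at most $2m^2\lambda^3|\Delta|^2$ keys. If $g$ is true, valid questions with the same key have the same answer.*

*Proof.* Let $i$ be the least position in $[c,p)$ at which some pool delimiter $(a,a')$ occurs with $i+|a|\ge p$. If there is none, the key is just $v$. In that case a valid question has answer $0$, since no move can end at $p$.

Otherwise run $g$ from $(u,c)$, using only the edges of $S_u$. Let $(q,c')$ be its configuration after all its moves that start before $i$. Such moves end before $p$, so $c'<p$. Let $j$ be the furthest end of a pool text that starts in $[i,p)$. The key is

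$$
\bigl(v,\ q,\ \max(c',i)-i,\ p-i,\ P[i,j)\bigr).
$$

Each of the two numbers takes at most $\lambda$ values. The string $P[i,j)$ is a proper prefix of one pool text followed by a whole pool text, so it takes at most $\lambda|\Delta|^2$ values. This gives the count.

Now let $g$ be true and the question valid. After $(u,c)$, every move of $w$ that starts before $i$ ends before $p$, and is therefore silent. By induction, these are exactly the moves of $g$ that start before $i$. So $w$ reaches $(q,c')$ and has no move from there that starts before $i$. It continues as it would from $(q,\max(c',i))$.

Whether it then visits $(v,p)$ depends only on the delimiter occurrences that start in $[i,p)$. All of them lie within $P[i,j)$, so the key determines the answer. ∎

**The oracle.** Initially all guesses are *live*. We keep two kinds of vote lists: an *entry* for each guess and key, and a *duel* for each $(u,g,g',v)$, where $g\ne g'$ are guesses at $u$. There are at most

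$$
M=2m^3\lambda^3|\Delta|^{b+2}+m^2|\Delta|^{2b}
$$

lists, and each concerns a single visible state $v$.

A list *closes* when it has $V=\lceil2\gamma^{-2}\ln(2M/\delta)\rceil$ votes. Its verdict is $1$ if their mean is at least $(\alpha_v+\beta_v)/2$, and $0$ otherwise. A guess answers a question with the verdict of the corresponding entry. When a duel closes, verdict $1$ kills $g'$ and verdict $0$ kills $g$.

```
Label(page P)
  (u,c) ← (s,0); record (s,0)
  for p = 1 to |P|
    for each visible v, put question (u,c,v,p) to the live guesses at u
      if some guess's entry is open, abstain and cite that entry
      if g answers 1 and g' answers 0, abstain and cite duel (u,g,g',v)
      if all answer 1, record (v,p), set (u,c) ← (v,p), go to next p
  return the recorded marks
```
Figure 2: *The labeling oracle.*

To train the oracle, run Label (Fig. 2) on fresh pages. When it abstains at $(u,c,v,p)$, add $Y(v,p)$ to the cited list. Stop after $\lceil\epsilon^{-1}\ln(2(MV+1)/\delta)\rceil$ consecutive pages without an abstention.

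*Proof of Theorem 2(a).* Call the oracle *sound* if every true guess is live and all its closed entries give the answers guaranteed by Lemma 6. By induction on $p$, a sound oracle asks only valid questions, and its unanimous answers are correct. So it never returns a wrong label.

Soundness can be lost only through a wrong verdict in a list that involves a true guess. Fix such a list. All the votes it receives while the oracle is sound concern questions with the same answer. For an entry, this is Lemma 6. For a duel, the answer is always $1$ if $g$ is true and always $0$ if $g'$ is true.

The list cited and the bit read are determined by the earlier examples and the current page. So, given the past, each such vote has mean at least $\alpha_v$ if the answer is $1$, and at most $\beta_v$ if it is $0$. If training stops or soundness is lost before the list closes, imagine completing it with correct votes. By the Azuma–Hoeffding inequality, its verdict is wrong with probability at most $e^{-V\gamma^2/2}\le\delta/(2M)$. Hence the oracle stays sound with probability at least $1-\delta/2$.

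A closed list is never cited again. So there are at most $MV$ abstentions, and the oracle passes through at most $MV+1$ versions. A version that abstains with probability above $\epsilon$ passes the stopping test with probability at most $\delta/(2(MV+1))$. The error and time bounds follow. ∎

Both algorithms use a page only through its length and its occurrences of pool delimiters. The conditions on recognizers therefore need hold only given this information. Errors may depend deterministically on the rest of the text.

## 6 Lower bounds

We must find a hard problem inside *every* sufficiently deep or broad topology. Fix $k\ge1$. The topology will depend on $k$, but not on the number $N$ of variables. Write the unknown junta as $f(x)=\varphi(x_{i_1},\dots,x_{i_k})$, with distinct indices.

**Encodings.** A topology *encodes* a class of functions of $N$ bits if there are a pool, pages $P(x)$, and labels $L_0(x)\ne L_1(x)$ with the following property. For each $g$ in the class, some wrapper with delimiters from the pool gives $P(x)$ the label $L_{g(x)}(x)$ for all $x$.

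In our encodings the pool, pages and labels have size $O(N\log N)$ and are computable in time $O(N^2)$. The two labels differ in whether there is a mark at the end of the page. A hypothesis with error $\epsilon$ then yields a predictor for $g$ with error $\epsilon$.

**Lemma 7.** *Let the input bits be independent, each equal to $0$ with a fixed probability $\xi\in(0,1/2]$. Given a predictor with error at most $\epsilon=\xi^k/8$ for a $k$-junta $g$, we can find the relevant variables of $g$ with probability $0.9$ using $O(N\log N)$ evaluations.*

*Proof.* Resampling an irrelevant bit never changes $g$. Resampling a relevant bit changes it with probability at least $\xi^{k-1}\cdot2\xi(1-\xi)\ge\xi^k$. For the predictor these probabilities are at most $2\epsilon$ and at least $6\epsilon$, respectively. So $O(\log N)$ trials per bit separate the two cases. ∎

Once the relevant variables of $f$ are known, a constant number of examples reveal its truth table. Thus, if a polynomially learnable family encodes the $k$-juntas for every $k$, the junta hypothesis fails. Indeed, $m$ and $1/\epsilon$ are constants, so the resulting exponent of $N$ does not depend on $k$.

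**Letters.** We use plain delimiters over an alphabet of $O(N)$ letters. To pass to binary, number the letters with strings $\sigma_1\dots\sigma_r$ of equal length, and write each as $110\sigma_10\sigma_20\dots\sigma_r0$. The pair $11$ occurs only at the start of a codeword, so delimiter occurrences are preserved exactly.

Each edge $e$ owns a letter $[e]$, which is its delimiter unless we say otherwise. Certain silent edges, called *test edges*, also own letters $[e,i,\sigma]$ for $1\le i\le N$ and $\sigma\in\{0,1\}$. To *spell* a sequence of edges, write all the letters owned by each edge in turn.

If every delimiter is a letter owned by its edge, the wrapper reads the page letter by letter, and a spelled walk drives it along that walk. The marks fall at known positions, because an edge into a visible state owns only one letter. Each page below begins by spelling a simple path from $s$ to the state where the construction starts.

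The next lemma makes a state show in the label.

**Lemma 8.** *Suppose that every delimiter is a letter owned by its edge. Let $q$ have an outgoing edge, let $\pi$ be a shortest nonempty walk from $q$ to a visible state, and let $q'$ be the head of its first edge.*

*(i) Spelling $\pi$ produces one mark, at the end, from $q$. It produces no mark from any silent out-neighbor of $q$ other than $q$ and $q'$.*

*(ii) If $q'$ is silent, spelling $\pi$ without its first edge produces one mark, at the end, from $q'$. It produces none from $q$.*

*Proof.* Let $\pi$ have length $D$, and measure distances to visible states by nonempty walks. The interior states of $\pi$ are silent, and the tails of its edges have distances $D,D-1,\dots,1$. These tails are therefore distinct. A silent out-neighbor of $q$ has distance at least $D-1$, so it is a tail only if it is $q$ or $q'$. From a state that is the tail of no spelled edge, the wrapper does not move. ∎

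**Deep topologies.** Large depth forces one of two structures.

**Lemma 9.** *If $d>Q+Q^2+\dots+Q^L$, then $G$ contains either a silent walk of $L$ edges with no repeated state, or a state with $Q$ outgoing edges that each lie on a closed walk of silent edges.*

*Proof.* Suppose that it contains neither, and take a silent walk. Every departure from a state, except the last, begins a closed walk of silent edges. So the walk uses at most $Q$ distinct edges out of each state. Each of its states can be reached from its start, along its edges, by a simple path, and that path has fewer than $L$ edges. Hence the walk has at most $Q+\dots+Q^L$ distinct edges. ∎

**Lemma 10 (long paths).** *A topology containing a silent walk of $L=2^k(k+2)$ edges with no repeated state encodes the $k$-juntas.*

*Proof.* Let the states of the walk be $q_0,\dots,q_L$. Divide it into $2^k$ segments, one for each $\sigma\in\{0,1\}^k$. A segment has an entry edge, $k$ test edges and an exit edge. If $\varphi(\sigma)=1$, give its $l$th test edge $e$ the delimiter $[e,i_l,\sigma_l]$. Otherwise its test edges keep their delimiters $[e]$.

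A *period* is the concatenation of four blocks:

1. the letters of all entry edges;
2. for each test edge $e$ in path order, the letters $[e,1,x_1]\cdots[e,N,x_N]$;
3. the letters of all exit edges;
4. the spelling of all test edges in path order.

Suppose that a period begins with the wrapper at the start of segment $\sigma$. Block 1 takes it over the entry edge.

If $\varphi(\sigma)=1$ and $\sigma=(x_{i_1},\dots,x_{i_k})$, block 2 takes it over all the test edges, and block 3 takes it over the exit edge. It then waits for the next period. The segment has cost one period.

Otherwise it stalls at a test edge. Block 4 brings it to the exit edge, which it crosses in block 3 of the next period. The segment has cost two periods.

Start at $q_0$ and write $2^{k+1}-1$ periods. If $f(x)=1$, exactly one segment costs one period, and the wrapper ends at $q_L$. If $f(x)=0$, it ends at $q_{L-1}$. Finish the page using Lemma 8 with $q=q_{L-1}$, taking part (ii) if $q_L=q'$ and part (i) otherwise. ∎

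In the second structure there may be only one silent state, so the states cannot remember anything. We store the memory in the cursor.

**Lemma 11 (many cycles).** *Suppose that a state $q$ has $2^k(k+4)+1$ outgoing edges that each lie on a closed walk of silent edges. Then the topology encodes the $k$-juntas.*

*Proof.* The state $q$ is silent. Let $O$ spell a shortest path from $q$ to a visible state. Choose $2^k(k+4)$ of the given edges, avoiding the first edge of that path, and call them *special*. All other edges keep their letters.

For each silent state other than $q$ that can reach $q$ by silent edges, select the first edge of a shortest such path. Let $R$ list the letters of the selected edges, in decreasing order of their tails' distance to $q$. From the head of any special edge, reading $R$ returns the wrapper to $q$ without a mark. No letter of $R$ belongs to an edge leaving $q$.

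For each $J\subseteq\{1,\dots,k\}$, introduce new letters $a_J,b_J$. Let $T$ be the concatenation of the strings $Ra_Jb_J$ in a fixed order, and write

$$
T=T_J^-\,R\,a_Jb_J\,T_J^+ .
$$

The *name* of variable $i$ is the symbol $\#$ followed by $i$ in binary, padded to a fixed length. Let $y_1\dots y_t$ be the concatenation of the names of the variables with $x_i=1$. After the path from $s$ to $q$, the page is

$$
T\,y_1\,T\,y_2\cdots T\,y_t\,T\,!\,R\,O ,
$$

where $0,1,\#,!$ are new letters. For each $J$, assign $k+4$ special edges the following delimiters:

- *Copying.* For each $y\in\{0,1,\#\}$, the string $b_JT_J^+\,y\,T_J^-$.
- *Recording.* For each $l\le k$, the string $a_Jb_JT_J^+\,\nu_1\,T\,\nu_2\cdots T\,\nu_r\,T^-_{J\cup\{l\}}$, where $\nu_1\dots\nu_r$ is the name of $i_l$.
- *Closing.* The string $b_JT_J^+\,!$ if $\varphi$ accepts the indicator vector of $J$, and $b_JT_J^+\,!\,R\,O$ otherwise.

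The pool contains these strings for all $N$ names and both kinds of closing, together with the edge letters.

Say that the wrapper *holds* $J$ in a copy of $T$ if its cursor is at the end of $T_J^-$ and its state is $q$ or the head of a special edge. Put $\emptyset$ first in the order, so that the wrapper holds $\emptyset$ in the first copy.

A wrapper holding $J$ returns to $q$ within the following $R$. No delimiter out of $q$ starts in that $R$. At $a_J$, a delimiter occurs exactly when the next name symbols spell the name of some $i_l$. The wrapper then passes that name and holds $J\cup\{l\}$. Otherwise, unless this is the last copy, exactly one copying delimiter occurs at $b_J$. The wrapper then holds $J$ in the next copy.

In the last copy it therefore holds $J=\{l:x_{i_l}=1\}$, and it takes the closing edge for $J$. If $f(x)=1$, it returns to $q$ through $R$ and follows $O$ to a mark. If $f(x)=0$, it consumes the rest of the page without a mark. ∎

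*Proof of Theorem 1(b).* By Lemmas 9–11, a family of unbounded depth encodes the $k$-juntas for every $k$. Each example $(x,f(x))$ gives a correctly labeled page. Lemma 7, with $\xi=1/2$, completes the reduction. ∎

**Broad topologies.** Here we encode only a disjunction. The recognizer's bias supplies the hardness.

*Proof of Theorem 2(b).* By Theorem 1(b), we may assume that the family has depth at most some $d$. Then no state has more than $d$ silent loops, and every edge of $S_u$ ends a silent walk from $u$ of length at most $d$. If every state had fewer than $2k$ outgoing silent edges other than loops, the breadth would be at most $\sum_{i=1}^d(2k+d)^i$. So some member of the family has a state $q$ with $2k$ such edges.

Take $q'$ as in Lemma 8. Either $k$ of these edges have head $q'$, or $k$ of them do not. Make such a set $e_1,\dots,e_k$ the test edges.

Constant juntas can be detected by sampling, so suppose that $f$ has a nonempty set $S$ of relevant variables. Give each $e_l$ a delimiter $[e_l,i,1]$ with $i\in S$, using every member of $S$ at least once.

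For $z\in\{0,1\}^N$, the page spells a simple path to $q$, and then lists $[e_l,i,1]$ for all $l$ and all $i$ with $z_i=1$. On this list the wrapper leaves $q$ exactly when

$$
g(z)=\bigvee_{i\in S}z_i
$$

equals $1$, and it then makes no further move. Finish the page using the applicable part of Lemma 8. This encodes $g$.

To generate an example, draw $t$ independent pairs $(x^j,\tilde x^j)$ of uniform examples of $f$. Set $z_i=1$ if some pair differs in coordinate $i$, and $y=1$ if some pair has different labels. Otherwise set these bits to $0$. The $z_i$ are independent, and each equals $0$ with probability $2^{-t}$. If $g(z)=0$, then $y=0$.

Suppose that $g(z)=1$, and let $U=\{i\in S:z_i=1\}$. First condition only on all pairs agreeing on $S\setminus U$. The pairs remain independent. Some $i\in U$ is relevant, so there are two assignments to $S$ that differ only at $i$ and have different values of $f$. Each pair takes these two assignments with probability at least $4^{-k}$.

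The remaining condition on the coordinates in $S$ is that $z_i=1$ throughout $U$. It has probability at least $1-k2^{-t}$, which is at least $1/2$ for large $t$. Therefore

$$
\Pr[y=0\mid z]\le2(1-4^{-k})^t\le\eta
$$

for a sufficiently large constant $t$.

Let the recognizers report the label $L_y(z)$. They are correct everywhere except possibly at the final mark. There one recognizer errs on one side only, with probability at most $\eta$ given the page.

A polynomial learner thus yields a predictor for $g$. Lemma 7, with $\xi=2^{-t}$, recovers $S$, and we then identify $f$. The exponent of $N$ is again independent of $k$, which contradicts the junta hypothesis. ∎

## 7 Related work

The closest work is [Kushmerick *et al.*, 1997] and its sequel [Kushmerick, 2000]. The sequel treats six wrapper classes, with polynomial algorithms for the four tabular ones and exponential algorithms for the two nested ones. The original corroboration procedure needs a perfect recognizer but no error rates. We require known rates or bounds, and no perfect recognizer.

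Richer delimiter automata are learned heuristically by STALKER [Muslea *et al.*, 1998] and SoftMealy [Hsu & Dung, 1998]. [Dalvi *et al.*, 2011] handle noisy annotations by enumerating and ranking the wrappers induced by subsets of them. We know of no earlier classification of topologies by learnability.

General automata are cryptographically hard to learn [Kearns & Valiant, 1994]. So are subsequence languages [Angluin *et al.*, 2013], which correspond to long silent paths. Lemma 10 borrows from that paper the idea of computing with delays in greedy matching. [Chen *et al.*, 2020] prove a statistical-query lower bound for conjunctions under bounded (Massart) noise, and Theorem 2(b) rests on the same phenomenon. [Joshi *et al.*, 2025] study the computational value of observing intermediate steps in general.

[Vardi, 2026] derives distribution-free hardness for juntas of slowly growing size from subexponential LWE. This supports the junta hypothesis but does not establish it.

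Our algorithms also use known ideas. Discarding wrong leaders resembles decision-list learning [Rivest, 1987], and correcting expectations for noise follows [Kearns, 1998]. The telescoping in Lemma 5 is akin to the performance-difference argument of [Kakade & Langford, 2002]. Abstaining to keep errors from compounding goes back to [Rivest & Sloan, 1988], and [Li *et al.*, 2011] use pairwise comparisons in abstaining learners. Appendix A uses the method for max-closed constraints of [Jeavons & Cooper, 1995].

## 8 Conclusions

Given a pool of delimiters, and under the junta hypothesis, bounded depth characterizes the wrapper topologies that are learnable from steady recognizers. Bounded breadth characterizes those learnable from biased ones. Nesting and branching among labeled states cost only polynomial time, and no recognizer has to be perfect.

Three restrictions remain. Our general algorithms need not return a wrapper with the target's topology. Our labels identify the visible state, so the classification does not cover distinct states that emit the same mark. Finally, we need a pool when delimiters can be arbitrarily rare. Topologies of depth 1 already express decision lists over named attributes, so removing the pool leads to the question of learning such lists with infinitely many attributes [Blum, 1998].

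## A Consistent branching HLRT wrappers

We prove Corollary 3. Draw a pool as in Sec. 3, keeping the delimiters of the forms that branching HLRT uses. Train the oracle of Theorem 2(a) to abstain with probability at most $\epsilon/2$. Draw fresh pages and keep those it labels. Allot a constant fraction of $\delta$ to each step.

Add to the pool a string too long to occur. There are then $(|\Delta|+1)^{O(K)}$ candidate wrappers. By the usual union bound [Blumer *et al.*, 1987], any candidate consistent with $O((K\log(|\Delta|+1)+\log(1/\delta))/\epsilon)$ kept pages has error at most $\epsilon/2$ conditional on no abstention. Its total error is at most $\epsilon$. It remains to find such a candidate.

If attribute $k$ is never marked in the sample, use the overlong string for $\ell_k$ and $r_k$. The target stays consistent under this change. For every other $k$, the state $B_k$ has a single outgoing edge, so $r_k$ can be found separately by trying the pool. Fix one marked beginning of attribute $k$, and let $\ell_k(x)$ be the $x$ symbols before it. Any consistent $\ell_k$ equals $\ell_k(x_k)$ for some length $x_k$.

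Try all pairs $h,t$. Together with the labels, they determine the configurations at $q$ and at the $E_i$ from which the wrapper must choose. Consider one such configuration, with cursor $c$.

If no mark follows, no available $\ell_j$ may be chosen. If the next mark is $(B_k,p)$, the first occurrence of $\ell_k$ from $c$ must end at $p$ and must take precedence over $t$. Each of these conditions involves a single length, as does membership in the pool.

In the second case $\ell_k$ must also take precedence over each rival $\ell_j$. For each position $e>c$, let $a_e$ be the largest $x$ for which $\ell_j(x)$ is a suffix of $P[c,e)$. The condition is that, for every $e$,

$$
x_j>a_e\quad\text{or}\quad x_j<x_k+e-p+\iota ,\tag{1}
$$

where $\iota=1$ if the edge to $B_k$ wins ties and $\iota=0$ otherwise.

Start with every length at its maximum. If a condition on a single length fails, decrease that length by one. If (1) fails, decrease $x_j$ by one.

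Every solution $x^*$ remains coordinatewise at most $x$. This is clear for the first kind of step. For the second, $x_j^*\le x_j\le a_e$, so

$$
x_j^*<x_k^*+e-p+\iota\le x_k+e-p+\iota\le x_j .
$$

After $O(Kn)$ steps, either all conditions hold, or some length reaches zero and there is no solution. Check each resulting wrapper against the sample. The true $h,t$ admit a solution, so a consistent wrapper is found in polynomial time. ∎
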